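\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\wh}{\widehat}
\newcommand{\ep}{\epsilon_d}

\begin{document}

\begin{center}
{\Large\textbf{On the Optimality of Sequential Monte Carlo Methods\\[1mm] in High Dimensions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sequential Monte Carlo (SMC) samplers are known to be stable in dimension $d$ when they take order $d$ bridging steps. We show that no other black-box use of the same bridging densities and Markov kernels does better, even by a constant factor. We consider all algorithms that make $B$ calls to the kernels, at temperatures and from states chosen adaptively in any way. These include SMC with resampling, parallel and simulated tempering, and path and bridge sampling. The kernels are assumed to contract, but no product structure is required. Let $\Lambda$ be the distance from the initial law to the target in the metric given by the asymptotic variances of the kernels, and let $v=d\Lambda^2/B$. For every budget $B\ge d^{\kappa}$, $\kappa>0$, the least entropy of a non-negative unbiased estimate of the normalizing constant is asymptotically $v/2$. When $B$ is of order $d$, the least relative variance is $e^v-1$, and a log-normal law is minimal in the convex order. When $B\gg d$, the local minimax mean square error for the log-normalizing constant is $v$. Each bound is attained by SMC with one particle moving along a geodesic. We also find the least error for the masses of the modes of a multimodal target, and show that order $d^2$ steps are necessary with full-dimensional symmetric Metropolis kernels.
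\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) samplers \cite{delm} approximate a distribution and its normalizing constant by carrying weighted particles through a sequence of bridging densities. When resampling is omitted one obtains annealed importance sampling \cite{jarzynski,neal}. There are three ingredients: draws from an initial law, Markov kernels that preserve the bridging densities, and ratios of these densities. Many competing methods are built from the same ingredients, among them path and bridge sampling \cite{gelman}, simulated and parallel tempering (see \cite{nrpt}) and waste-free SMC \cite{dau}.

A single importance sampling step needs exponentially many particles in the dimension $d$ \cite{bickel}. For i.i.d.\ targets and product kernels, Beskos, Crisan and Jasra \cite{bcj} proved that order $d$ bridging steps stabilize the weights, whereas $d^{1-\delta}$ steps without resampling do not. Their limiting weights are log-normal, with a variance that integrates the asymptotic variances of the kernels; see also \cite{bcjw}. Upper bounds for more general targets are given in \cite{guo,lefay}, and the best scaling within the SMC family is found in \cite{syed} under idealized mixing. Patel, Campbell and Bouchard-C\^ot\'e \cite{patel} prove a central limit theorem (CLT) for one particle and a fixed target, optimize the schedule, and find the same variance for several other methods. This variance is the energy of a path in the friction metric of Sivak and Crooks \cite{sivak}; for independent samples see \cite{gelman,shenfeld}.

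All of these results concern specified algorithms. The lower bounds that we know for arbitrary algorithms are worst-case statements, valid up to constants or to factors $d^{o(1)}$. They concern exact samples \cite{kolmogorov} or evaluations of a log-concave density \cite{ge}, not Markov transitions.

\subsection{Contribution of the Article}

We ask whether the order $d$ of \cite{bcj}, and the constant in front of it, belong to one algorithm or to the problem. There are reasons to suspect the former. Resampling allows far fewer temperatures to be used. An algorithm may also run the kernels far from equilibrium, restart them from favourable states, or pool samples across temperatures. In fixed dimension, splitting is known to improve on the ergodic average of a given kernel, sometimes by orders of magnitude \cite{webber}.

We prove that in high dimensions none of these devices reduces the total cost. Let $Z$ be the normalizing constant, $\wh Z$ an estimate based on $B$ calls, $W=\wh Z/Z$ and $v=d\Lambda^2/B$, with $\Lambda$ the distance in \eqref{eq:Lambda}. Under the conditions of Section \ref{sec:cond}, and up to factors $1+o(1)$:
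\begin{itemize}
\item If $B\ge d^\kappa$, every non-negative unbiased algorithm has $\E[W\log W]\ge v/2$ (Theorem \ref{th:entropy}).
\item If $d/B$ is bounded, every unbiased algorithm has $\Var\,W\ge e^v-1$. For $B$ of order $d$ the log-normal limit is the least dispersed limit possible, and for $B=o(d)$ every non-negative unbiased estimate collapses (Theorem \ref{th:var}).
\item If $d/B$ is bounded, every algorithm, biased or not, has local minimax risk at least $v$ for $\log Z$ (Theorem \ref{th:minimax}). For a target with two symmetric modes, one effective sample costs $d\Lambda^2$ calls (Theorem \ref{th:modes}).
\item SMC with a single particle attains these bounds, the minimax ones for $B\gg d$ (Proposition \ref{prop:smc}).
\end{itemize}
The last item adapts the arguments of \cite{bcj,patel}; the lower bounds are the main contribution. We follow \cite{kong} in treating the base measure as the unknown of a statistical problem. From the efficiency theory of a single stationary chain \cite{greenwood,penev} we take the idea of tilting a kernel by the solution of its Poisson equation. The new step is to construct \emph{one} perturbation that is compatible with all temperatures at once, and that is hard to detect from \emph{every} starting state.

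\subsection{Structure of the Article}

Section \ref{sec:smc} defines the class of algorithms and states the conditions. Section \ref{sec:one} treats the sampler with one particle, and Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:ex} gives examples. Section \ref{sec:disc} considers Metropolis kernels and the scope of the results. The longer proofs are in the Appendix.

\subsection{Notation}

The state space is $\mathsf X=E^d$, with $E$ standard Borel, and $\varrho$ is the Hamming distance. All functions are measurable. For bounded $F$ set $|F|_L=\sup_{x\ne y}|F(x)-F(y)|/\varrho(x,y)$, so that
$$|F|_L\le\sup F-\inf F\le d\,|F|_L\ .$$
For vector-valued $F$ we take the maximum over co-ordinates. We write $\mu(F)=\int F\,d\mu$ and $KF(x)=\int K(x,dy)F(y)$. Limits are taken as $d\to\infty$, bounds are asserted for $d$ large enough, and $a\sim b$ means $a/b\to1$. The letter $M$ stands for a finite constant, and $\ep$ for a bound of the form $Md^{-1/M}$; in particular $\ep\log d$ is again an $\ep$. Both may change from line to line and may depend on quantities declared fixed. They never depend on $d$, the budget, the temperature, the state or the algorithm.

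\section{Sequential Monte Carlo and its Competitors}\label{sec:smc}

Fix a compact convex set $\Theta\subset\R^\ell$ with non-empty interior, containing $0$ and a point $\theta_\star\neq0$. Given a bounded $G:\mathsf X\to\R^\ell$ and a probability $\mu$, the bridging laws are
$$\Pi_\theta(dx)=Z_\theta^{-1}e^{\theta\cdot G(x)}\mu(dx)\ ,\quad\theta\in\Theta\ .$$
The target is $\Pi_\star=\Pi_{\theta_\star}$, and $Z=Z_{\theta_\star}$. Ordinary tempering is the case $\Theta=[0,1]$, $\theta_\star=1$; taking $\ell>1$ leaves the path open to choice. For each $\theta$ we have a $\Pi_\theta$-invariant kernel $K_\theta^+$ and its time reversal $K_\theta^-$, jointly measurable in $(\theta,x)$:
\begin{equation}\label{eq:flux}
\Pi_\theta(dx)K^+_\theta(x,dy)=\Pi_\theta(dy)K^-_\theta(y,dx)\ .
\end{equation}
We call $\sM=(\mu,K^+,K^-)$ a \emph{model}, and say that it is reversible if $K^+=K^-$. Different models share the same $\mathsf X$, $\Theta$ and $G$.

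\subsection{Framework}

A \emph{call} $q$ requests a draw from one of the laws
$$\mu\ ,\qquad\Pi_\star\ ,\qquad K^\pm_\theta(x,\cdot)\quad(\theta\in\Theta,\ x\in\mathsf X)\ ,$$
and we denote this law by $P_q$. An \emph{algorithm with budget $B$} draws a random seed and then makes $B$ calls. Each call is a function of the seed and of the earlier answers. The seed and the answers form the transcript, of which the output is a function. An algorithm is \emph{unbiased} if its output has mean $Z$ in every model.

There is no restriction on computation, and kernels may be started at states that have never been visited. We allow exact draws from the target in order to include bidirectional methods. The methods listed in the Introduction belong to this class, because their weights, resampling probabilities and swap probabilities involve $G$ only. Figure \ref{fig} shows the simplest member.

\begin{figure}[h]
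\hrule\medskip
{\itshape Given $0=\theta_0,\theta_1,\dots,\theta_B=\theta_\star$, set $\delta_n=\theta_n-\theta_{n-1}$.
\begin{enumerate}
\item[0.] Draw $X_0$ from $\mu$.
\item[1.] For $n=1,\dots,B-1$, draw $X_n$ from $K^+_{\theta_n}(X_{n-1},\cdot)$.
\item[2.] Return $\wh Z^\circ=\exp\{\sum_{n=1}^B\delta_n\cdot G(X_{n-1})\}$.
\end{enumerate}}
\hrule
\caption{The SMC sampler with one particle (annealed importance sampling).}\label{fig}
\end{figure}

\subsection{Conditions}\label{sec:cond}

Performance is measured at a sequence of models $\sM$, one for each $d$. Expectations without a prime refer to this sequence. Let $\Gamma^\pm_\theta(F)=K^\pm_\theta(F^2)-(K^\pm_\theta F)^2$, and write $\Cov_\theta$ and $\Var_\theta$ for moments under $\Pi_\theta$. We assume the following in Sections \ref{sec:one} and \ref{sec:lower} and in the proofs for them.

\begin{itemize}
\item[(\textbf{A1})] \emph{Stability.} There is a fixed $\rho\in(0,1)$ such that, for all bounded $F$, all $n$, all parameters and all choices of signs,
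$$|K^\pm_{\theta_1}\cdots K^\pm_{\theta_n}F|_L\le M\rho^n|F|_L\ ,\qquad\log K_\theta^\pm(e^F)-K^\pm_\theta F\le Md\,|F|_L^2\ .$$
\item[(\textbf{A2})] \emph{Extensivity.} $|G|_L\le M$ and $\Cov_\theta(G,G)\succeq(d/M)I$.
\item[(\textbf{A3})] \emph{Regularity.} Fix a sign and omit it. For $n\geq0$ and vectors $|c_l|\le1$, set $F_\theta=\sum_{l=0}^nc_l\cdot K_\theta^lG$ and $V_\theta=\Gamma_\theta(F_\theta)$. Then:
\begin{itemize}
\item[(i)] $|F_\theta-F_{\theta'}|_L\le M^{n+1}|\theta-\theta'|$;
\item[(ii)] $|V_\theta(x)-V_{\theta'}(x')|\le M^{n+1}\{\varrho(x,x')+d\,|\theta-\theta'|\}$;
\item[(iii)] $\log K_\theta(e^{zF_\theta})-zK_\theta F_\theta\le\frac12z^2V_\theta+M^{n+1}d\,|z|^3$ for all real $z$.
\end{itemize}
\end{itemize}

Conditions like (A1) are familiar from work on contracting chains \cite{ollivier}. One should think of a call as a complete sweep through the co-ordinates. Define the Poisson solutions and the asymptotic covariance by
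$$\wh G^\pm_\theta=\sum_{n\ge0}\{(K_\theta^\pm)^nG-\Pi_\theta(G)\}\ ,\quad A_\theta=\wh G^+_\theta+\wh G_\theta^--G+\Pi_\theta(G)\ ,\quad\Sigma_\theta=\tfrac1d\,\Cov_\theta(G,A_\theta)\ .$$
The matrix $\Sigma_\theta$ is symmetric by \eqref{eq:flux}. Our results are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_\gamma\int_0^1\big(\dot\gamma(s)^\top\Sigma_{\gamma(s)}\dot\gamma(s)\big)^{1/2}ds\ ,\qquad v=\frac{d\Lambda^2}{B}\ ,
\end{equation}
where $\gamma$ ranges over Lipschitz paths in $\Theta$ from $0$ to $\theta_\star$. Lemma \ref{lem:basic} shows that $1/M\le\Lambda\le M$.

For biased algorithms we use the neighbourhoods
$$\mathcal M(\tau_0)=\big\{\sM':\ \chi^2(P_q'\,\|\,P_q)\le\tau_0^2/B\ \text{ for every call }q\big\}\ ,$$
where $\chi^2(P'\|P)=\Var_P(dP'/dP)$. Their members cannot be told from $\sM$ with certainty in $B$ calls. They are not required to satisfy (A1--3).

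\section{The Algorithm With One Particle}\label{sec:one}

By compactness there is a minimizing path $\gamma$ in \eqref{eq:Lambda}, which we traverse at constant speed. Interpolate it linearly between the times $i/\lceil\sqrt B\rceil$, and let $\theta_n$ be the value of the interpolant at time $n/B$. We run Figure \ref{fig} with this schedule and set $W^\circ=\wh Z^\circ/Z$.

\begin{prop}\label{prop:smc}
The estimate $\wh Z^\circ$ is unbiased, and the following hold.
\begin{itemize}
\item[i)] If $B\to\infty$, then $\E[W^\circ\log W^\circ]\sim v/2$.
\item[ii)] If $d/B$ is bounded, then $\Var\,W^\circ\sim e^v-1$. If also $v\to v_\infty>0$, then $W^\circ$ converges in law, with all moments, to a variable $W_\infty$ whose logarithm is $\mathcal N(-v_\infty/2,v_\infty)$.
\item[iii)] Suppose that $d/B\to0$ and fix $\tau_0$. Under any sequence $\sM'\in\mathcal M(\tau_0)$ we have $Z'/Z\to1$ and $(\log\wh Z^\circ-\log Z')/\sqrt v\Rightarrow\mathcal N(0,1)$, with convergence of second moments.
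\end{itemize}
\end{prop}

The proof is in Appendix \ref{app:smc}. The schedule is tuned to $\sM$, but the algorithm is valid in every model. Estimation of the schedule is studied in \cite{patel}.

\section{Arbitrary Algorithms}\label{sec:lower}

\subsection{Strategy of the Proof}

We perturb $\mu$ to a multiple of $(1+tu)\mu$, and multiply the measure \eqref{eq:flux} by $1+tw_\theta(x,y)$. For small $t$ this defines a model, with kernels
\begin{equation}\label{eq:linear}
\frac{1+tw_\theta(x,y)}{1+tu(x)}K^+_\theta(x,dy)\ ,\qquad\frac{1+tw_\theta(y,x)}{1+tu(x)}K^-_\theta(x,dy)\ ,
\end{equation}
provided that, for all $\theta$ and $x$,
\begin{equation}\label{eq:marg}
\int K^+_\theta(x,dy)\,w_\theta(x,y)=\int K^-_\theta(x,dy)\,w_\theta(y,x)=u(x)\ .
\end{equation}
The score $S_q(y)$ of a call at $t=0$ is $w_\theta(x,y)-u(x)$ or $w_\theta(y,x)-u(x)$ for the two kernels, and $u(y)-P_q(u)$ for the two exact draws. The derivative of $\log Z$ is $\Pi_\star(u)-\mu(u)$. We want this derivative to be large while \emph{every} score is small.

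Two effects of high dimension make this possible. First, a typical state reveals its temperature, so one function $u$ can agree near each $\Pi_\theta$ with the least favourable direction for $K^\pm_\theta$. Second, away from equilibrium a kernel moves towards $\Pi_\theta$ with overwhelming probability. We may therefore leave these moves unperturbed and alter only their reversals, which an algorithm almost never sees.

\begin{prop}\label{prop:key}
Fix $\kappa\in(0,\frac12]$ and let $\sqrt d\le T\le d^{1-\kappa}$. There are functions $u$ and $w_\theta$, bounded by $M$ and satisfying \eqref{eq:marg}, such that $|\Pi_\star(u)-\mu(u)-\Lambda|\le\ep$ and, for every call $q$,
\begin{equation}\label{eq:mgf}
\log P_q(e^{tS_q})\le(1+\ep)\frac{t^2}{2d}\quad\text{for }|t|=T\ .
\end{equation}
If $T=\sqrt d$, then \eqref{eq:mgf} holds for all $|t|\le T$. If $\sM$ is reversible, then $w_\theta$ is symmetric.
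\end{prop}

We also need perturbations that change $Z$ by a constant factor. In the next lemma $u$ and $S_q$ are those for $T=\sqrt d$. Both results are proved in Appendix \ref{app:key}.

\begin{lem}\label{lem:family}
Fix $t_0$. For $|t|\le t_0$ there are models $\sM^t$, reversible if $\sM$ is, with $\sM^0=\sM$ and the following properties.
\begin{itemize}
\item[i)] $|\log(Z^t/Z)-t\Lambda|\le\ep|t|$. The ratios $R_q=dP^t_q/dP_q$ satisfy $P_q(R_q^2)\le1+(1+\ep)t^2/d$, and $P_q(R_q^m)\le1+Mt^2/d$ for each fixed real $m$.
\item[ii)] Let $d/B$ be bounded and set $t=\tau\sqrt{d/B}$. The transcript of any algorithm can be enlarged, by observations that it ignores, so that the following holds. There are variables $\Delta_d\Rightarrow\mathcal N(0,1)$ such that, for each fixed $\tau$, the likelihood ratio $L_\tau$ of $\sM^t$ to $\sM$ has bounded moments of all orders and
$$\log L_\tau=\tau\Delta_d-\tfrac12\tau^2+o_{\mathbb P}(1)\ .$$
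\end{itemize}
\end{lem}

\subsection{Results and Remarks for Unbiased Algorithms}

\begin{theorem}\label{th:entropy}
Let $B\ge d^\kappa$ for some fixed $\kappa>0$. Every non-negative unbiased algorithm with budget $B$ satisfies
$$\E\,[\,W\log W\,]\ \ge\ (1-\ep)\,\frac{d\Lambda^2}{2B}\ .$$
\end{theorem}

\begin{proof}
Let $t_1=d\Lambda/B$. Apply Proposition \ref{prop:key} with $T=t_1\vee\sqrt d$, reducing $\kappa$ if necessary. Let $\mathcal S$ be the sum of the scores of the $B$ calls, and let $L$ be the likelihood ratio of the transcript under the model \eqref{eq:linear}. Unbiasedness gives
$$\E[WL]=\frac{1+t\,\Pi_\star(u)}{1+t\,\mu(u)}\ .$$
For given $d$ and $B$ the derivative of $L$ is bounded near $t=0$. Differentiating there yields $\E[W\mathcal S]\ge\Lambda-\ep$. Successive conditioning in \eqref{eq:mgf} gives $\log\E[e^{t_1\mathcal S}]\le(1+\ep)Bt_1^2/(2d)$. Since $W$ is a probability density, the variational formula for entropy gives
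$$\E[W\log W]\ge t_1\E[W\mathcal S]-\log\E[e^{t_1\mathcal S}]\ge(1-\ep)v/2\ .$$
This is the stated bound.
\end{proof}

\begin{rem}
When $\log W$ is concentrated under the weighted law, about $\exp\{\E[W\log W]\}$ independent copies of $W$ must be averaged \cite{chatterjee}. The formula $d\Lambda^2/(2B)$ thus connects the exponential cost of \cite{bickel} with the stable regime of \cite{bcj}.
\end{rem}

\begin{theorem}\label{th:var}
Consider any sequence of unbiased algorithms with budgets $B$.
\begin{itemize}
\item[i)] If $d/B$ is bounded, then $\Var\,W\ge(1-\ep)(e^v-1)$.
\item[ii)] Suppose that $v\to v_\infty\in(0,\infty)$ and that $\sup_d\E|W|^p<\infty$ for some $p>1$. Then $\liminf\E[\Psi(W)]\ge\E[\Psi(W_\infty)]$ for every convex $\Psi:\R\to\R$.
\item[iii)] If $B=o(d)$ and $W\ge0$, then $W\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L$ be the likelihood ratio of the transcript under $\sM^t$, so that $\E[WL]=Z^t/Z$.

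\textbf{i)} We use the argument of Chapman and Robbins \cite{chapman} with $t=d\Lambda/B$. By Cauchy--Schwarz and Lemma \ref{lem:family}(i),
$$(e^{(1-\ep)v}-1)^2\le\E[(W-1)(L-1)]^2\le(e^{(1+\ep)v}-1)\,\Var\,W\ .$$
The claim follows because $v$ is bounded.

\textbf{ii)} Pass to a subsequence along which $(W,\Delta_d)\Rightarrow(W_*,\Delta)$. By H\"older's inequality $WL_\tau$ is uniformly integrable. Hence, for all real $\tau$,
$$\E[W_*\,e^{\tau\Delta-\tau^2/2}]=e^{\tau\sqrt{v_\infty}}=\E[e^{\sqrt{v_\infty}\Delta-v_\infty/2}\,e^{\tau\Delta-\tau^2/2}]\ .$$
Uniqueness of Laplace transforms gives $\E[W_*\,|\,\Delta]=e^{\sqrt{v_\infty}\Delta-v_\infty/2}$, which has the law of $W_\infty$. After subtracting an affine function we may assume $\Psi\ge0$. Fatou's lemma and the conditional Jensen inequality now give the claim.

\textbf{iii)} For fixed $t<0$ we have
$$(\E\sqrt W)^2\le\E[WL]\,\E[L^{-1}]\le e^{t(\Lambda-\ep)}(1+Mt^2/d)^B\ .$$
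Let $d\to\infty$ and then $t\to-\infty$.
\end{proof}

\begin{rem}
If $\sM$ is reversible, these proofs use unbiasedness only in reversible models. Knowledge of reversibility therefore does not help.
\end{rem}

\subsection{Monte Carlo Error}

Adaptive SMC, path sampling and parallel tempering are biased. A biased estimate can be exact in one model by accident, so we measure its error over a neighbourhood.

\begin{theorem}\label{th:minimax}
Let $d/B$ be bounded. The output $\wh\psi$ of any sequence of algorithms with budgets $B$ satisfies
$$\lim_{\tau_0\to\infty}\ \liminf_{d\to\infty}\ \sup_{\sM'\in\mathcal M(\tau_0)}\frac1v\,\E'\big[(\wh\psi-\log Z')^2\big]\ \ge\ 1\ .$$
If $d/B\to0$ and $\wh\psi=\log\wh Z^\circ$, the supremum tends to $1$ for every $\tau_0$.
\end{theorem}

\begin{proof}
We use the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vdv} in the following form. Suppose that the expansion of Lemma \ref{lem:family}(ii) holds, and that real parameters satisfy $(\psi_d(\tau)-\psi_d(0))/s_d\to\tau$ for each $\tau$. Then any estimates obey
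$$\sup_I\ \liminf_d\ \max_{\tau\in I}\ s_d^{-2}\,\E_\tau[(\wh\psi-\psi_d(\tau))^2]\ge1\ ,$$
where $I$ ranges over finite subsets of $\R$. Take $\psi_d(\tau)=\log Z^t$ and $s_d=\sqrt v$. By Lemma \ref{lem:family}(i) the hypothesis holds, and $\sM^t\in\mathcal M(\tau_0)$ eventually if $|\tau|<\tau_0$. The last assertion is Proposition \ref{prop:smc}(iii).
\end{proof}

Under (A1) a single long chain suffices for expectations. Bridging is needed when the kernels cannot pass between modes, and we now consider this case. Take a fixed number of models $\sM_i$ on disjoint copies of $\mathsf X$, each satisfying (A1--3), with constants $Z_i$ and $\Lambda_i$. Give them known initial masses $a_i$, so that the target $\Pi$ gives mode $i$ the mass $p_i\propto a_iZ_i$. An algorithm distributes its $B$ calls adaptively among the modes. It must estimate $\Pi(\varphi)=\sum_ip_i\varphi_i$ for fixed numbers $\varphi_i$. Set
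$$\Lambda_\varphi=\sum_ip_i\,|\varphi_i-\Pi(\varphi)|\,\Lambda_i\ .$$

\begin{theorem}\label{th:modes}
Suppose that $d/B\to0$ and that each term of $\Lambda_\varphi$ is bounded away from zero. Then the lower bound of Theorem \ref{th:minimax} holds with $\log Z'$ replaced by $\Pi'(\varphi)$ and $v$ replaced by $d\Lambda_\varphi^2/B$. It is attained by substituting one-particle estimates for the $Z_i$, with budgets $B_i$ proportional to the terms of $\Lambda_\varphi$.
\end{theorem}

\begin{proof}
As a function of $(\log Z_i)_i$, the quantity $\Pi(\varphi)$ has partial derivatives $p_i(\varphi_i-\Pi(\varphi))$ and a bounded Hessian. Perturb mode $i$ to $\sM_i^{t_i}$, where $t_i=\pm\tau\sqrt{d/B}$ and $\pm$ is the sign of the $i$-th derivative. This changes $\Pi(\varphi)$ by $\tau\sqrt{d/B}\,(\Lambda_\varphi+o(1))$. The proof of Lemma \ref{lem:family}(ii) applies with these signs attached to the scores. The lower bound follows as before.

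For the upper bound, let $e$ be the vector of independent errors in the $\log Z'_i$. By Proposition \ref{prop:smc}(iii), the linear part of the error in $\Pi'(\varphi)$ has mean square asymptotic to
$$\sum_ip_i^2(\varphi_i-\Pi(\varphi))^2\,d\Lambda_i^2/B_i\sim d\Lambda_\varphi^2/B\ .$$
The remainder is at most $M(|e|\wedge|e|^2)$. It is negligible because $|e|^2B/d$ is uniformly integrable and $e\to0$ in probability.
\end{proof}

\begin{rem}
For two identical modes of equal mass and $\varphi=\pm1$, the least mean square error is $d\Lambda^2/B$. Thus $B$ calls are worth $B/(d\Lambda^2)$ independent draws from $\Pi$. No tempering scheme in our class, reversible or not, improves on this rate.
\end{rem}

\section{Examples on Product Kernels and Gibbs Samplers}\label{sec:ex}

\noindent(\textbf{E1}) Let $\Theta=[0,1]$, $\theta_\star=1$, $\mu=\pi_0^{\otimes d}$ and $G=\sum_jg(x_j)$, with $g$ bounded and not $\pi_0$-a.s.\ constant. Let $K_s^\pm=(k_s^\pm)^{\otimes d}$, where in total variation
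$$\|k_s^\pm(x,\cdot)-k_s^\pm(x',\cdot)\|\le\rho<1\ ,\qquad\|k_s^\pm(x,\cdot)-k_{s'}^\pm(x,\cdot)\|\le M|s-s'|\ .$$

\noindent(\textbf{E2}) Take a graph of bounded degree on $\{1,\dots,d\}$, with closed neighbourhoods $N_j$, and a probability $\nu$ on $E$. Let
$$\mu(dx)\propto\exp\Big\{\sum_jU_j(x_{N_j})\Big\}\nu^{\otimes d}(dx)\ ,\qquad G=\sum_jg_j(x_{N_j})\ ,\qquad|U_j|,|g_j|\le M\ .$$
Colour the sites with boundedly many colours, so that no full conditional involves another site of the same colour. Let $K_\theta^+$ be the Gibbs sweep through the colours, and $K_\theta^-$ the sweep in the opposite order. Let $C_{ij}$ be the largest change in total variation of the full conditional at $i$ caused by changing $x_j$, over all states and all $\theta$. Assume Dobrushin's condition $\max_j\sum_iC_{ij}\le\rho<1$, and $\Cov_\theta(G,G)\succeq(d/M)I$.

\begin{prop}\label{prop:ex}
Each of (E1) and (E2) implies (A1--3).
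\end{prop}

The proof is in Appendix \ref{app:ex}. In case (E1), with $\pi_s\propto e^{sg}\pi_0$ and $\wh g_s$ the Poisson solution for $k_s^+$,
$$\Lambda=\int_0^1\pi_s\big(\wh g_s^{\,2}-(k_s^+\wh g_s)^2\big)^{1/2}ds\ .$$
By Cauchy--Schwarz, $\Lambda^2$ is the variance in the CLT of \cite{bcj}, minimized over annealing schedules. That quantity is therefore an information bound for all algorithms.

\begin{rem}
Case (E2) contains the Ising model $G=\sum_{\{i,j\}\text{ an edge}}x_ix_j$, with $\mu$ uniform and $\Theta=[0,\beta]$, on any graph whose degrees lie in $[1,\Delta_0]$, if $\Delta_0\tanh\beta<1$. To check the covariance bound, condition on the spins outside the largest colour class. Each site of that class whose neighbours all equal $+1$ contributes at least $1/M$ to the conditional variance, and this event has probability at least $1/M$.
\end{rem}

\section{Discussion and Extensions}\label{sec:disc}

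\subsection{On the Number of Bridging Steps}

An SMC sampler with $N$ particles and $p$ steps has budget of order $Np$. By Theorem \ref{th:var}(iii), its unbiased estimate collapses when $Np=o(d)$, whatever the schedule and resampling rule. The critical order of \cite{bcj} thus survives resampling as a condition on $Np$. Resampling may spread the work over more processors, but it cannot bring the total below that of one particle.

\subsection{Full-Dimensional Kernels}

It is conjectured in \cite{bcj} that $d^2$ random-walk Metropolis steps suffice for stability. These kernels do not satisfy (A1), but a simpler perturbation shows that this order is necessary for every symmetric proposal. The mechanism is the slow motion of the energy, used in \cite{caracciolo} to bound autocorrelation times.

Let $\Pi_s(dx)\propto e^{sG(x)}dx$ on $\R^d$, for $0<\phi_0\le s\le1$ with $\phi_0<1$. Here $G=\sum_jg(x_j)$, the function $g:\R\to\R$ is bounded above, and $e^{\phi_0g}$ is integrable. Let $Z=\Pi_{\phi_0}(e^{(1-\phi_0)G})$. A call now returns either a draw from $\Pi_{\phi_0}$ or, for chosen $(s,x,y)$, a Bernoulli variable of mean $1\wedge\Pi_s(y)/\Pi_s(x)$.

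\begin{prop}
Suppose that $\wh Z\ge0$ remains unbiased whenever $dx$ is replaced by $e^{u(x)}dx$ with $u$ bounded. If $B=o(d^2)$, then $\wh Z/Z\to0$ in probability.
\end{prop}

\begin{proof}
Choose $a<b$ strictly between the means of $g(x_1)$ under $\Pi_{\phi_0}$ and $\Pi_1$. Let $u=(G/d-a)_+\wedge(b-a)$, fix $t>0$, and use the base measure $e^{-tu}dx$. By the law of large numbers, $Z'/Z\to e^{-t(b-a)}$.

For an initial draw, $u=0$ outside an exponentially unlikely event, so $\chi^2(P_q\|P_q')$ is exponentially small. If $G(y)\ge G(x)$, both acceptance probabilities equal $1$. Otherwise they are $e^{-z}$ and $e^{-z'}$, with $0\le z-z'\le tz/(\phi_0d)\le z/2$. Then
$$\chi^2(P_q\|P'_q)\le\frac{(z-z')^2}{e^{z'}-1}\le\frac{4t^2}{\phi_0^2d^2}\,\frac{z'^2}{e^{z'}-1}\le\frac{4t^2}{\phi_0^2d^2}\ .$$
Hence $\E[L^{-1}]\to1$, and we conclude as in Theorem \ref{th:var}(iii).
\end{proof}

\subsection{Scope of the Bounds}

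The bounds concern methods that learn about $\mu$ only through calls. They do not apply to methods that use its density or the inner workings of a sweep, such as transport maps, gradient-based control variates and couplings by common random numbers. Nor do they apply to estimates valid only for special targets, such as products. Our results show that, for given kernels and bridging laws, an improvement has to use information of this kind. The exact constant is proved for bounded $G$ and uniformly contracting kernels; we do not know whether it persists under the drift conditions of \cite{bcj}.

\appendix

\section{Technical Results}

By (A1), $\Gamma_\theta^\pm(F)\le Md|F|_L^2$. Since $\Gamma^{1/2}$ is a seminorm at each point,
\begin{equation}\label{eq:Gamma}
|\Gamma_\theta^\pm(F)-\Gamma_\theta^\pm(F')|\le Md\,|F-F'|_L\,(|F|_L+|F'|_L)\ .
\end{equation}
For $|c|\le M$, the \emph{truncation at $n$} of $c\cdot\wh G_\theta^\pm$ is $\sum_{l\le n}c\cdot(K_\theta^\pm)^lG$. It satisfies the bounds in (A3), and is within $M\rho^n$ of $c\cdot\wh G^\pm_\theta$ in $|\cdot|_L$.

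\begin{lem}\label{lem:basic}
There is a fixed $\alpha\in(0,1]$ such that the following hold.
\begin{itemize}
\item[i)] $\|QF-\Pi_\theta(F)\|_\infty\le Md\rho^n|F|_L$ for any product $Q$ of $n$ kernels $K_\theta^\pm$. Moreover,
$$\log\Pi_\theta(e^F)-\Pi_\theta(F)\le Md|F|_L^2\ ,\qquad|\Pi_\theta(F)-\Pi_{\theta'}(F)|\le Md\,|\theta-\theta'|\,|F|_L\ .$$
\item[ii)] $\Pi_\theta(\Gamma^\pm_\theta(c\cdot\wh G^\pm_\theta))=2\Cov_\theta(c\cdot G,c\cdot\wh G^\pm_\theta)-\Var_\theta(c\cdot G)=d\,c^\top\Sigma_\theta c$, and $I/M\preceq\Sigma_\theta\preceq MI$.
\item[iii)] $|\wh G_\theta^\pm|_L\le M$. The maps $\wh G^\pm_\theta$ (in $|\cdot|_L$), $\Sigma_\theta$ and $\Cov_\theta(G,G)/d$ are $\alpha$-H\"older in $\theta$ with constant $M$.
\end{itemize}
\end{lem}

\begin{proof}
\textbf{i)} The first bound follows from (A1) and invariance. With $K=K_\theta^+$, iterating (A1) gives $\log K^n(e^F)\le K^nF+Md|F|_L^2$, and we let $n\to\infty$. It follows that $|\Cov_\theta(F,F')|\le Md|F|_L|F'|_L$. This gives the last bound, since $\nabla_\theta\Pi_\theta(F)=\Cov_\theta(G,F)$.

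\textbf{ii)} Work in $L^2(\Pi_\theta)$, with $g=c\cdot(G-\Pi_\theta(G))$ and $\wh g^\pm=c\cdot\wh G_\theta^\pm$. As $K^\pm\wh g^\pm=\wh g^\pm-g$,
$$\Pi_\theta(\Gamma^\pm(\wh g^\pm))=\|\wh g^\pm\|^2-\|K^\pm\wh g^\pm\|^2=2\langle g,\wh g^\pm\rangle-\|g\|^2\ .$$
The identities follow, since $\langle g,\wh g^+\rangle=\langle g,\wh g^-\rangle$. By (i) and the spectral theorem for the self-adjoint operator $K^-K^+$, the norm of $K^+$ on centred functions is at most $\rho$. The display is thus at least $(1-\rho^2)\|\wh g^+\|^2\ge(1-\rho^2)\|g\|^2/4$, and (A2) gives the lower bound on $\Sigma_\theta$. The upper bound follows from $|\wh G^\pm_\theta|_L\le M$, which is immediate from (A1--2).

\textbf{iii)} Use the first expression in (ii) and the series $\|g\|^2=\sum_l\Pi_\theta(\Gamma^+(K^lg))$, truncating everything at $n$. By \eqref{eq:Gamma}, (A3)(i--ii) and part (i), each increment is at most $M\rho^n+M^{n+1}|\theta-\theta'|$. Optimize over $n$.
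\end{proof}

\begin{lem}\label{lem:f}
Let $\eta=d^{-\kappa/4}$. There is a smooth $f$ on $\Theta$ with
$$|f|\le M\ ,\quad\nabla f^\top\Sigma_\theta^{-1}\nabla f\le1\ ,\quad|\nabla^2f|\le M/\eta\ ,\quad|f(\theta_\star)-f(0)-\Lambda|\le\ep\ ,$$
which is constant within distance $\eta$ of $0$, and also within distance $\eta$ of $\theta_\star$.
\end{lem}

\begin{proof}
The distance from $0$ in the metric \eqref{eq:Lambda} is $M$-Lipschitz and satisfies the gradient bound almost everywhere. Let $f_1$ be this distance, clipped to $[M_1\eta,\Lambda-M_1\eta]$. Take a fixed smooth density $p$ supported in the interior of $\Theta$ and set
$$f_2(\theta)=\int f_1((1-\eta)\theta+\eta z)\,p(z)\,dz\ .$$
This averages $f_1$ over points of $\Theta$ within $M\eta$ of $\theta$. It is smooth, with $|\nabla^2f_2|\le M/\eta$, and it is constant near the end-points if $M_1$ is a large enough constant. By Lemma \ref{lem:basic}(iii), its gradient has $\Sigma_\theta^{-1}$-norm at most $1+M\eta^\alpha$. Divide by this number.
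\end{proof}

\begin{lem}\label{lem:correct}
Fix $\theta$. Let $U(x)$ and $a(x,y)$ be bounded, and suppose that
$$e^+(x)=U(x)-\int K^+_\theta(x,dy)\,a(x,y)\ ,\qquad e^-(x)=U(x)-\int K^-_\theta(x,dy)\,a(y,x)$$
are at most $\delta$ in absolute value. Then $a$ can be changed, by at most $M\delta\log d$ uniformly, so that both vanish identically. If $\sM$ is reversible, symmetry of $a$ is preserved.
\end{lem}

\begin{proof}
By \eqref{eq:flux}, $e^+$ and $e^-$ have the same mean $\bar e$ under $\Pi_\theta$. Set
$$\beta^\mp=\tfrac12\bar e+\sum_{n\ge0}(K_\theta^\pm K_\theta^\mp)^n(e^\pm-K_\theta^\pm e^\mp)\ .$$
By Lemma \ref{lem:basic}(i), the $n$-th term is at most $M\delta\min\{1,d\rho^{2n}\}$. Hence $\|\beta^\pm\|_\infty\le M\delta\log d$. The sums telescope to give $\beta^\mp+K_\theta^\pm\beta^\pm=e^\pm$. Add $\beta^-(x)+\beta^+(y)$ to $a(x,y)$. In the symmetric reversible case $\beta^+=\beta^-$.
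\end{proof}

\section{Proofs for Section \ref{sec:one}}\label{app:smc}

\begin{proof}[Proof of Proposition \ref{prop:smc}]
We abbreviate the subscript $\theta_n$ to $n$, and note that $|\delta_n|\le M/B$. Fix an integer $J$, to be sent to infinity after $d$. Call $n$ \emph{regular} if $\theta_{n-J-1},\dots,\theta_{n+J+1}$ lie on one segment of the interpolant. All but $o(B)$ indices are regular. The end-points of a segment are at distance $\Lambda/\lceil\sqrt B\rceil$, so Lemma \ref{lem:basic}(iii) gives
\begin{equation}\label{eq:speed}
\delta_n^\top\Sigma_n\delta_n=(\Lambda^2+o(1))/B^2\quad\text{uniformly over regular }n\ .
\end{equation}
For either sign, induction on $j$ using (A1) and (A3)(i) gives
\begin{equation}\label{eq:freeze}
|K_{\vartheta_1}\cdots K_{\vartheta_j}G-K_\theta^jG|_L\le M(j)\max_i|\vartheta_i-\theta|\ ,
\end{equation}
on writing the difference as $K_{\vartheta_1}(K_{\vartheta_2}\cdots K_{\vartheta_j}G-K_{\vartheta_1}^{j-1}G)+(K^j_{\vartheta_1}G-K^j_\theta G)$.

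\textbf{Unbiasedness and (i).} By repeated use of \eqref{eq:flux}, the law of the path weighted by $W^\circ$ is
$$\Pi_B(dx_{B-1})K^-_{B-1}(x_{B-1},dx_{B-2})\cdots K_1^-(x_1,dx_0)\ .$$
This has mass one in every model, which proves unbiasedness. Under it, $X_{n-1}$ has law $\Pi_n+\sum_{l>n}(\Pi_l-\Pi_{l-1})K^-_{l-1}\cdots K^-_n$. Set $H_l^-=\sum_{n<l}K_{l-1}^-\cdots K_n^-(\delta_n\cdot G)$. Taking the mean of $\log W^\circ$ and applying Taylor's formula gives
$$\E[W^\circ\log W^\circ]=\sum_{l=1}^B\int_0^1\Cov_\theta\big(\delta_l\cdot G,\ s\,\delta_l\cdot G+H_l^-\big)\,ds\ ,\qquad\theta=\theta_{l-1}+s\delta_l\ .$$
Each term is $\mathcal O(d/B^2)$. For regular $l$, (A1) and \eqref{eq:freeze} show that $|H^-_l-\delta_l\cdot(\wh G^-_\theta-G)|_L\le(M\rho^J+o(1))/B$. By Lemma \ref{lem:basic}(ii), the integrand is then
$$\tfrac d2\,\delta_l^\top\Sigma_\theta\delta_l+(s-\tfrac12)\Var_\theta(\delta_l\cdot G)\ ,$$
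up to an error $(M\rho^J+o(1))d/B^2$. The second part integrates to $o(d/B^2)$ by Lemma \ref{lem:basic}(iii). Now (i) follows from \eqref{eq:speed}.

\textbf{A CLT.} We treat two cases together: $\sM'=\sM$ with $d/B$ bounded, and $\sM'\in\mathcal M(\tau_0)$ with $d/B\to0$. We omit the sign $+$. By Cauchy--Schwarz, in the second case $\|(K_\theta'-K_\theta)F\|_\infty\le M\sqrt{d/B}\,|F|_L$. So in both cases the supremum norm and the seminorm of $(K'_\theta-K_\theta)F$ are $o(1)|F|_L$. Considering products of a fixed large length, we see that the contraction in (A1) holds for $K'$, after increasing $\rho<1$.

Cauchy--Schwarz and (A1) also give $|\Gamma'_\theta(F)-\Gamma_\theta(F)|\le o(d)|F|_L^2$, and bound the fourth central moments under $K'_\theta(x,\cdot)$ by $Md^2|F|_L^4$. The identities
$$\Var'_\theta(F)=\sum_{n\geq0}\Pi'_\theta\big(\Gamma'_\theta(K_\theta'^nF)\big)\ ,\qquad\Pi'_\theta(F)-\Pi_\theta(F)=\sum_{n\geq0}\Pi'_\theta\big((K'_\theta-K_\theta)K_\theta^nF\big)$$
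show that the last bound of Lemma \ref{lem:basic}(i) holds for $\Pi'$, and that $|\Pi'_\theta(F)-\Pi_\theta(F)|\le o(1)|F|_L$. Taking $F=G$ and integrating in $\theta$ gives $Z'/Z\to1$.

The law of $X_n$ is $\Pi'_n+\sum_{l\le n}(\Pi'_{l-1}-\Pi'_l)K'_l\cdots K'_n$. Hence $|\E'F(X_n)-\Pi'_n(F)|\le M(d/B)|F|_L$, and therefore
\begin{equation}\label{eq:lag}
|\E'\log\wh Z^\circ-\log Z'|\le Mv\ ,\qquad|\E'F(X_{n-1})-\Pi_n(F)|\le M|F|_L\ .
\end{equation}
With $H_n=\sum_{l=n}^{B-1}K'_{n+1}\cdots K'_l(\delta_{l+1}\cdot G)$, we have $|H_n|_L\le M/B$ and the martingale decomposition
$$\log\wh Z^\circ-\E'\log\wh Z^\circ=H_0(X_0)-\mu'(H_0)+\sum_{n=1}^{B-1}\{H_n(X_n)-K'_nH_n(X_{n-1})\}\ .$$
The initial term has variance $o(v)$. For regular $n$, let $F$ be the truncation at $J$ of $B\delta_n\cdot\wh G_n$, and let $V=\Gamma_n(F)$. By \eqref{eq:freeze}, $|BH_n-F|_L\le M\rho^J+o(1)$. By \eqref{eq:Gamma}, \eqref{eq:speed} and Lemma \ref{lem:basic}(ii), both $|B^2\Gamma'_n(H_n)-V|$ and $|\Pi_n(V)-d\Lambda^2|$ are at most $(M\rho^J+o(1))d$. Applying (A3)(ii), Lemma \ref{lem:basic}(i) and \eqref{eq:lag} gives
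$$\E'|V(X_{n-1})-\Pi_n(V)|\le M(J)\sqrt d\ .$$
The sum of the conditional variances, divided by $v$, thus tends to $1$ in $L^1$. The fourth moments of the increments sum to at most $Mv^2/B$. By the martingale CLT \cite[Corollary 3.1]{hall},
$$Y=(\log\wh Z^\circ-\E'\log\wh Z^\circ)/\sqrt v\Rightarrow\mathcal N(0,1)\ ,\qquad\E'[Y^2]\to1\ .$$

\textbf{Parts (ii) and (iii).} Part (iii) follows from the CLT and \eqref{eq:lag}. Under $\sM$, the decomposition and the exponential bounds in (A1) and Lemma \ref{lem:basic}(i) give $\E[e^{zY}]\le e^{Mz^2}$ for all $z$. Also $W^\circ=e^{\sqrt vY}/\E[e^{\sqrt vY}]$. This proves (ii) along subsequences with $v\to v_\infty>0$. If $v\to0$, then $(W^\circ-1)/\sqrt v-Y\to0$ in $L^2$, so that $\Var\,W^\circ\sim v$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}\label{app:key}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Set $r=T\log d$, so that $r/d\le d^{-\kappa}\log d$. Take $f$ and $\eta$ from Lemma \ref{lem:f}.

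\textbf{Step 1: the function $u$.} Define
$$b_\theta=\Sigma_\theta^{-1}\nabla f(\theta)\ ,\qquad h^\pm_\theta=b_\theta\cdot\wh G^\pm_\theta\ ,\qquad\Phi_\theta=b_\theta\cdot A_\theta\ .$$
The functions $h_\theta^\pm$ and $\Phi_\theta$ are centred under $\Pi_\theta$ and have seminorm at most $M$. The Poisson equation and Lemmas \ref{lem:basic} and \ref{lem:f} give
\begin{gather}
h^\mp_\theta+K^\pm_\theta h^\pm_\theta=\Phi_\theta\ ,\qquad\Cov_\theta(G,\Phi_\theta)=d\,\nabla f(\theta)\ ,\qquad\Pi_\theta(\Gamma_\theta^\pm(h_\theta^\pm))\le d\ ,\label{eq:ident}\\
|\Phi_{\theta'}-\Phi_\theta|_L\le M\min\{1,\ |\theta'-\theta|^\alpha+|\theta'-\theta|/\eta\}\ .\label{eq:Phi}
\end{gather}
The last bound is an $\ep$ when $|\theta'-\theta|\le Mr/d$.

Let $\Theta_d$ be a $1/d$-net of $\Theta$ with at most $Md^\ell$ points. Let $\wh\theta(x)$ minimize $|G(x)-\Pi_{\theta'}(G)|$ over $\theta'\in\Theta_d$, with ties broken in a fixed order. By (A2), Lemma \ref{lem:basic}(i) and convexity of $\Theta$, the map $\theta\mapsto\Pi_\theta(G)/d$ is bi-Lipschitz. Hence
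\begin{equation}\label{eq:hat}
|\wh\theta(x)-\theta|\le M\,(|G(x)-\Pi_\theta(G)|+1)/d\quad\text{for all }\theta\in\Theta\ .
\end{equation}
We set $u(x)=f(\wh\theta(x))+\Phi_{\wh\theta(x)}(x)/d$, which is bounded by $M$.

\textbf{Step 2: a distance from equilibrium.} Fix $\theta$, and omit it as a subscript of $K$, $\Gamma$ and $h$. Let $\tilde h^\pm$ be the truncation of $h^\pm$ at a small multiple of $\log d$, chosen so that the constants in (A3) are at most $Md^{\kappa/4}$. Then $|h^\pm-\tilde h^\pm|_L\le\ep$, and $V^\pm=\Gamma^\pm(\tilde h^\pm)$ satisfies $|V^\pm|_L\le Md^{\kappa/4}$.

Consider the co-ordinates of $G$ and the functions $\Phi_\theta$, $V^+$, $V^-$ and $\Phi_{\theta'}-\Phi_\theta$ for $\theta'\in\Theta_d\setminus\{\theta\}$. Centre each under $\Pi_\theta$ and divide it by the bound given above for its seminorm. Call the resulting family $\mathcal F$. Let $\lambda=\rho^{-1/2}$ and define
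$$D(x)=\sup_{Q,\,F\in\mathcal F}\lambda^{|Q|}\,|QF(x)|\ ,$$
where $Q$ ranges over products of $K^+$ and $K^-$ of any length $|Q|\ge0$. This is finite by Lemma \ref{lem:basic}(i). Like the objects below, it is jointly measurable in $\theta$ and the states.

For a call $P_q=K(x,\cdot)$, with $K=K^\pm$, set $\Xi(y)=\sup_{Q,F}\lambda^{|Q|}|QF(y)-KQF(x)|$. Since $KQ$ is a product of length $|Q|+1$,
\begin{equation}\label{eq:descent}
D(y)\le D(x)/\lambda+\Xi(y)\ .
\end{equation}
Put $r_0=(1-1/\lambda)r$. We have $\lambda^n|QF|_L\le M\rho^{n/2}$ when $|Q|=n$. So (A1) and a union bound give, for $z\ge r_0$,
$$P_q(\Xi>z)\le Md^\ell\sum_{n\ge0}2^n\exp\{-z^2\rho^{-n}/(Md)\}\le\exp\{-z^2/(Md)\}\ .$$
As $r_0/T\to\infty$, it follows that, for each fixed $m$,
\begin{equation}\label{eq:tail}
P_q\big(e^{mT\Xi/d}\,\I_{\Xi>r_0}\big)\le\exp\{-(\log d)^2/M\}\ .
\end{equation}
By Lemma \ref{lem:basic}(i), the same bounds hold with $(\Pi_\theta,D)$ in place of $(P_q,\Xi)$.

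\textbf{Step 3: three estimates.} We claim that
\begin{align}
|u(x)-f(\theta)|&\le M(D(x)+1)/d&&\text{for all }x\ ,\label{eq:b1}\\
|u(x)-f(\theta)-\Phi_\theta(x)/d|&\le\ep\,r/d&&\text{if }D(x)\le r\ ,\label{eq:b2}\\
\log K^\pm(e^{th^\pm/d})(x)-tK^\pm h^\pm(x)/d&\le(1+\ep)t^2/(2d)&&\text{if }D(x)\le r,\ |t|\le T\ .\label{eq:b3}
\end{align}
Write $\theta'=\wh\theta(x)$, so that $|\theta'-\theta|\le M(D(x)+1)/d$ by \eqref{eq:hat}. Let $\vartheta_s=\theta+s(\theta'-\theta)$. By \eqref{eq:ident},
\begin{align*}
d\,\{u(x)-f(\theta)\}-\Phi_\theta(x)={}&(\Phi_{\theta'}-\Phi_\theta)(x)-\Pi_\theta(\Phi_{\theta'}-\Phi_\theta)\\
&+\int_0^1(\theta'-\theta)\cdot\Cov_{\vartheta_s}(G,\Phi_{\vartheta_s}-\Phi_{\theta'})\,ds\ ,
\end{align*}
because the integral equals $d\{f(\theta')-f(\theta)\}+\Pi_\theta(\Phi_{\theta'})$. The right-hand side is at most $M(D(x)+1)$ times the bound in \eqref{eq:Phi}. Since $|\Phi_\theta(x)|\le MD(x)$, this proves \eqref{eq:b1} and \eqref{eq:b2}.

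If $D(x)\le r$, then \eqref{eq:Gamma} and \eqref{eq:ident} give
$$V^\pm(x)\le\Pi_\theta(V^\pm)+Md^{\kappa/4}r\le(1+\ep)d\ .$$
By (A3)(iii), the centred log-moment generating function of $\tilde h^\pm$ at $|z|\le2T/d$ is at most $(1+\ep)dz^2/2$. Let $\epsilon$ be the bound of Step 2 on $|h^\pm-\tilde h^\pm|_L$. By (A1), the corresponding function for $h^\pm-\tilde h^\pm$ is at most $Md\epsilon^2z^2$ for all $z$. H\"older's inequality with exponents $1+\epsilon$ and $1+1/\epsilon$ gives \eqref{eq:b3}.

\textbf{Step 4: the function $w_\theta$.} Define
$$w^0(x,y)=\begin{cases}f(\theta)+\{h^-(x)+h^+(y)\}/d&\text{if }D(x)\vee D(y)\le r\ ,\\ u(x)&\text{if }D(x)>D(y)\vee r\ ,\\ u(y)&\text{if }D(y)>D(x)\vee r\ ,\\ \{u(x)+u(y)\}/2&\text{if }D(x)=D(y)>r\ .\end{cases}$$
This is bounded by $M$, and is symmetric if $\sM$ is reversible. For the call $K^+(x,\cdot)$ set
$$\zeta(y)=\I_{D(x)\le r}\,\{h^+(y)-K^+h^+(x)\}/d\ .$$
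Then $P_q(\zeta)=0$, and the series defining $h^+$ shows that $|\zeta|\le M\Xi/d$. We claim that
\begin{equation}\label{eq:approx}
|w^0(x,y)-u(x)-\zeta(y)|\le\ep\,r/d+M\,\I_{\Xi(y)>r_0}\,\Xi(y)/d\ .
\end{equation}
In the first case of the definition, this follows from \eqref{eq:ident} and \eqref{eq:b2}. In the second case the left-hand side is zero. In the other two cases $D(y)\ge D(x)$ and $D(y)>r$. Then \eqref{eq:descent} gives $\Xi(y)\ge(1-1/\lambda)D(y)>r_0$, and \eqref{eq:b1} gives $|u(y)-u(x)|\le M\Xi(y)/d$. This proves \eqref{eq:approx}. The same argument applies to the call $K^-(x,\cdot)$, with $w^0(y,x)$ and $h^-$.

By \eqref{eq:tail} and \eqref{eq:approx}, $w^0$ satisfies \eqref{eq:marg} up to a uniform error $\ep r/d$. Lemma \ref{lem:correct} provides a $w_\theta$ within $\ep r/d$ of $w^0$ that satisfies \eqref{eq:marg} exactly. Thus
\begin{equation}\label{eq:score}
|S_q-\zeta|\le\ep\,r/d+M\,\I_{\Xi>r_0}\,\Xi/d\ .
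\end{equation}

Now let $\theta\in\{0,\theta_\star\}$ and $P_q=\Pi_\theta$. If $D(y)\le r$, then $|\wh\theta(y)-\theta|<\eta$, so $u(y)=f(\theta)$. By \eqref{eq:b1} and \eqref{eq:tail}, $|\Pi_\theta(u)-f(\theta)|\le\ep r/d$. This proves the assertion about $\Pi_\star(u)-\mu(u)$. It also gives \eqref{eq:score} for these two calls, with $\zeta=0$ and $\Xi=D$.

\textbf{Step 5: exponential moments.} By \eqref{eq:b3}, $\zeta$ satisfies \eqref{eq:mgf} for all $|t|\le T$. It remains to compare $S_q$ with $\zeta$. On $\{\Xi>r_0\}$ we have $|S_q|\le M\Xi/d$. So for $|t|=T$, \eqref{eq:tail} and \eqref{eq:score} give
$$P_q(e^{tS_q})\le e^{\ep T^2/d}P_q(e^{t\zeta})+\ep\ .$$
Since $P_q(e^{t\zeta})\ge1$ and $T^2\ge d$, this implies \eqref{eq:mgf}.

Finally, let $T=\sqrt d$ and $|t|\le T$. By (A1), \eqref{eq:tail} and \eqref{eq:score}, the variables $\sqrt d\,|\zeta|$ and $\sqrt d\,|S_q|$ have bounded exponential moments of every order, and $\sqrt d\,(S_q-\zeta)$ has $L^2$-norm at most $\ep$. The function $\psi(z)=e^z-1-z$ satisfies
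$$|\psi(z)-\psi(z')|\le|z-z'|\,(|z|+|z'|)\,e^{|z|+|z'|}\ .$$
As $S_q$ and $\zeta$ are centred, Cauchy--Schwarz gives $P_q(e^{tS_q})-P_q(e^{t\zeta})\le\ep t^2/d$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:family}]
\textbf{i)} By \eqref{eq:mgf}, $P_q(S_q^2)\le(1+\ep)/d$ and $P_q(S_q^8)\le M/d^4$. Since $S_q$ is centred and bounded, Lemma \ref{lem:correct} applies to $U=e^{tu}$ and $a=e^{tw_\theta}$ with $\delta=Mt^2/d$. Let $a_\theta$ be the corrected function, which is positive for large $d$. Then
$$\mu^t\propto e^{tu}\mu\ ,\qquad e^{-tu(x)}a_\theta(x,y)K_\theta^+(x,dy)\ ,\qquad e^{-tu(x)}a_\theta(y,x)K^-_\theta(x,dy)$$
form a model $\sM^t$. Its normalizing constant satisfies
$$\log(Z^t/Z)=\log\Pi_\star(e^{tu})-\log\mu(e^{tu})=t\{\Pi_\star(u)-\mu(u)\}+\mathcal O(t^2/d)\ .$$
For every call, $|R_q-e^{tS_q}|\le Mt^2(\log d)/d$. Hence
\begin{equation}\label{eq:R}
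1/M\le R_q\le M\ ,\qquad\|R_q-1-tS_q\|_{L^4(P_q)}\le Mt^2(\log d)/d\ .
\end{equation}
The moment bounds follow, by a second-order expansion of $R_q^m$ about $1$.

\textbf{ii)} Let $\xi_n$ be $\sqrt{d/B}$ times the score of the $n$-th call, and $R_n$ its likelihood ratio. The conditional variance of $\xi_n$ satisfies $\sigma_n^2\le(1+\epsilon)/B$, for a deterministic $\epsilon\to0$. Put $s_n^2=(1+\epsilon)/B-\sigma_n^2$. With the $n$-th answer, reveal a conditionally independent variable $\xi'_n$ whose law under $\sM^t$ is $\mathcal N(\tau s_n^2,s_n^2)$.

Under $\sM$, the increments of the martingale $\Delta_d=\sum_n(\xi_n+\xi'_n)$ have conditional variance $(1+\epsilon)/B$ and fourth moments at most $M/B^2$. Hence $\Delta_d\Rightarrow\mathcal N(0,1)$. The likelihood ratio is
$$L_\tau=\prod_nR_n\exp\{\tau\xi_n'-\tfrac12\tau^2s_n^2\}\ ,$$
and its moments are bounded by (i). By \eqref{eq:R}, the variables $R_n-1-\tau\xi_n$ are martingale differences with $L^4$-norm at most $M(\log d)/B$. Therefore
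$$\sum_n(R_n-1)=\tau\sum_n\xi_n+o_{\mathbb P}(1)\ ,\quad\sum_n(R_n-1)^2=\tau^2\sum_n\sigma_n^2+o_{\mathbb P}(1)\ ,\quad\sum_n|R_n-1|^3=o_{\mathbb P}(1)\ .$$
Expanding $\log R_n$ gives the result.
\end{proof}

\section{Verifying the Assumptions}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Condition (A2) is immediate. Let $\partial_jF$ be the oscillation of $F$ in co-ordinate $j$, so that $|F|_L=\max_j\partial_jF$.

\textbf{(A1).} Under (E1), $\partial_j(K^\pm_sF)\le\rho\,\partial_jF$. Under (E2), the update $T_i$ of site $i$ satisfies Dobrushin's estimates
$$\partial_i(T_iF)=0\ ,\qquad\partial_j(T_iF)\le\partial_jF+C_{ij}\,\partial_iF\quad(j\ne i)\ .$$
Expand these through $n$ sweeps. The oscillation at $j$ is bounded by a sum of terms $\partial_{i_0}F\,C_{i_0i_1}\cdots C_{i_{l-1}j}$. A chain of sites must leave its current site at the next update of that site. Each chain therefore occurs at most once, and has $l\ge n$. The sum is thus at most $\rho^n|F|_L/(1-\rho)$.

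The exponential bound for a product kernel is the bounded differences inequality \cite{mcdiarmid}. Under (E2) the update of one colour is a product kernel, and we iterate over the colours.

\textbf{(A3).} For (E1) we use the graph with no edges. In both examples there is a fixed $R$ with the following properties, for $Y$ drawn from $K_\theta^\pm(x,\cdot)$ and any sets of sites $S,S'$:
\begin{itemize}
\item the law of $Y_S$ depends only on the co-ordinates of $x$ within distance $R$ of $S$;
\item this law is $M|S|$-Lipschitz in $\theta$ in total variation;
\item $Y_S$ and $Y_{S'}$ are independent if $S$ and $S'$ are more than $2R$ apart.
\end{itemize}
Indeed, $Y_S$ is produced by at most $M|S|$ single-site updates near $S$. Each uses its own noise and is $M$-Lipschitz in $\theta$.

It follows that $F_\theta=\sum_j\phi_{j,\theta}$, where $\phi_{j,\theta}$ depends on a ball of radius $nR+1$ about $j$, is bounded by $M(n+1)$, and is $M^{n+1}$-Lipschitz in $\theta$ in the supremum norm. The function $V_\theta$ is the sum of the one-step covariances of $\phi_{i,\theta}$ and $\phi_{j,\theta}$ over pairs at distance at most $M(n+1)$. These covariances are again local, with bounds and Lipschitz constants $M^{n+1}$. Each co-ordinate enters at most $M^{n+1}$ terms of either sum. This proves (i) and (ii).

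For (iii) we use the following bound from \cite[Chapter 9]{feray}. If $d$ variables are bounded by $A$ and have a dependency graph of maximal degree $\Delta_1$, then the $m$-th cumulant of their sum is at most $2^{m-1}m^{m-2}d(\Delta_1+1)^{m-1}A^m$ in absolute value. For the variables $\phi_{j,\theta}(Y)$ we have $A(\Delta_1+1)\le M^{n+1}$. Summing the cumulant series proves (iii) for $|z|\le1/(4eM^{n+1})$. For larger $|z|$ it follows from (A1), after increasing $M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bcj} {\sc Beskos}, A., {\sc Crisan}, D. \& {\sc Jasra}, A. (2014). On the stability of sequential Monte Carlo methods in high dimensions. \emph{Ann. Appl. Probab.}, {\bf 24}, 1396--1445. arXiv:1103.3965.

\bibitem{bcjw} {\sc Beskos}, A., {\sc Crisan}, D., {\sc Jasra}, A. \& {\sc Whiteley}, N. (2014). Error bounds and normalising constants for sequential Monte Carlo samplers in high dimensions. \emph{Adv. Appl. Probab.}, {\bf 46}, 279--306.

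\bibitem{bickel} {\sc Bickel}, P., {\sc Li}, B. \& {\sc Bengtsson}, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. In \emph{Pushing the Limits of Contemporary Statistics}, 318--329, IMS.

\bibitem{caracciolo} {\sc Caracciolo}, S., {\sc Pelissetto}, A. \& {\sc Sokal}, A. D. (1994). A general limitation on Monte Carlo algorithms of the Metropolis type. \emph{Phys. Rev. Lett.}, {\bf 72}, 179--182.

\bibitem{chapman} {\sc Chapman}, D. G. \& {\sc Robbins}, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.}, {\bf 22}, 581--586.

\bibitem{chatterjee} {\sc Chatterjee}, S. \& {\sc Diaconis}, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, {\bf 28}, 1099--1135.

\bibitem{dau} {\sc Dau}, H.-D. \& {\sc Chopin}, N. (2022). Waste-free sequential Monte Carlo. \emph{J. R. Statist. Soc. B}, {\bf 84}, 114--148.

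\bibitem{delm} {\sc Del Moral}, P., {\sc Doucet}, A. \& {\sc Jasra}, A. (2006). Sequential Monte Carlo samplers. \emph{J. R. Statist. Soc. B}, {\bf 68}, 411--436.

\bibitem{feray} {\sc F\'eray}, V., {\sc M\'eliot}, P.-L. \& {\sc Nikeghbali}, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.

\bibitem{ge} {\sc Ge}, R., {\sc Lee}, H. \& {\sc Lu}, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{Proc. STOC}. arXiv:1911.03043.

\bibitem{gelman} {\sc Gelman}, A. \& {\sc Meng}, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.}, {\bf 13}, 163--185.

\bibitem{greenwood} {\sc Greenwood}, P. E. \& {\sc Wefelmeyer}, W. (1995). Efficiency of empirical estimators for Markov chains. \emph{Ann. Statist.}, {\bf 23}, 132--143.

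\bibitem{guo} {\sc Guo}, W., {\sc Tao}, M. \& {\sc Chen}, Y. (2026). Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. \emph{Proc. ICLR}. arXiv:2502.04575.

\bibitem{hall} {\sc Hall}, P. \& {\sc Heyde}, C. C. (1980). \emph{Martingale Limit Theory and its Application}. Academic Press.

\bibitem{jarzynski} {\sc Jarzynski}, C. (1997). Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.}, {\bf 78}, 2690--2693.

\bibitem{kolmogorov} {\sc Kolmogorov}, V. (2018). A faster approximation algorithm for the Gibbs partition function. \emph{Proc. COLT}. arXiv:1608.04223.

\bibitem{kong} {\sc Kong}, A., {\sc McCullagh}, P., {\sc Meng}, X.-L., {\sc Nicolae}, D. \& {\sc Tan}, Z. (2003). A theory of statistical models for Monte Carlo integration. \emph{J. R. Statist. Soc. B}, {\bf 65}, 585--604.

\bibitem{lefay} {\sc Le Fay}, Y., {\sc Chopin}, N. \& {\sc Vihola}, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

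\bibitem{mcdiarmid} {\sc McDiarmid}, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188, CUP.

\bibitem{neal} {\sc Neal}, R. M. (2001). Annealed importance sampling. \emph{Statist. Comp.}, {\bf 11}, 125--139.

\bibitem{ollivier} {\sc Ollivier}, Y. (2009). Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.}, {\bf 256}, 810--864.

\bibitem{patel} {\sc Patel}, A. R., {\sc Campbell}, T. \& {\sc Bouchard-C\^ot\'e}, A. (2026). Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.

\bibitem{penev} {\sc Penev}, S. (1991). Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. \emph{J. Statist. Plann. Inference}, {\bf 27}, 105--123.

\bibitem{shenfeld} {\sc Shenfeld}, D. K., {\sc Xu}, H., {\sc Eastwood}, M. P., {\sc Dror}, R. O. \& {\sc Shaw}, D. E. (2009). Minimizing thermodynamic length to select intermediate states for free-energy calculations and replica-exchange simulations. \emph{Phys. Rev. E}, {\bf 80}, 046705.

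\bibitem{sivak} {\sc Sivak}, D. A. \& {\sc Crooks}, G. E. (2012). Thermodynamic metrics and optimal paths. \emph{Phys. Rev. Lett.}, {\bf 108}, 190602.

\bibitem{syed} {\sc Syed}, S., {\sc Bouchard-C\^ot\'e}, A., {\sc Chern}, K. \& {\sc Doucet}, A. (2024). Optimised annealed sequential Monte Carlo samplers. arXiv:2408.12057.

\bibitem{nrpt} {\sc Syed}, S., {\sc Bouchard-C\^ot\'e}, A., {\sc Deligiannidis}, G. \& {\sc Doucet}, A. (2022). Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. \emph{J. R. Statist. Soc. B}, {\bf 84}, 321--350.

\bibitem{vdv} {\sc van der Vaart}, A. W. \& {\sc Wellner}, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{webber} {\sc Webber}, R. J., {\sc Aristoff}, D. \& {\sc Simpson}, G. (2020). A splitting method to reduce MCMC variance. arXiv:2011.13899.

\end{thebibliography}

\end{document}
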